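# An Exponential Separation Between Model-Free and Model-Based Self-Play in Tabular Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular reinforcement learning algorithm is called model-free if it uses much less memory than the transition kernel occupies. For a single agent, such algorithms attain the minimax regret rate. We show that for two agents they can be exponentially slower than model-based algorithms. The setting is self-play in general-sum Markov games with $S$ states, horizon $H$ and arbitrary initial states, where the deployed Markov policies must have average equilibrium gap at most $\varepsilon$. With $\widetilde O(S^2H)$ bits and two actions per player, $\widetilde O(H^4S^2/\varepsilon^2)$ episodes suffice. First, we prove that at inverse-polynomial accuracy every learner with $S^{2-\alpha}$ bits needs $\exp(\Omega(\sqrt{H\log S\log(1/\varepsilon)}))$ episodes. This is $\exp(S^{\Omega(1)})$ when $H$ is a small power of $S$. Second, we give an algorithm with $\widetilde O(SH)$ bits that matches this bound up to the constant in the exponent. Third, against learners with nearly linear memory, a lower bound exponential in $\sqrt H$ already holds at accuracy $1/\mathrm{poly}(H,\log S)$. The lower bounds are unconditional and apply to Nash, correlated and coarse correlated equilibria.

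## 1 Introduction

We study multi-agent reinforcement learning, in which several players learn an equilibrium of an unknown environment by playing against one another. Model-based methods estimate the transition kernel and plan in the estimate. Model-free methods keep only tables of values and policies. With $S$ states, the first kind stores on the order of $S^2$ numbers and the second on the order of $S$. Following Strehl et al. (2006), this difference in space is commonly taken as the definition of "model-free". Whether the saving has to be paid for in samples is a basic question of the field. For a single agent it essentially does not (Jin et al., 2018; Zhang et al., 2020).

Li, Jiao, Shan and Yan (2024) brought this question to Markov games. They asked for a self-play algorithm that is memory efficient and sample efficient and that uses Markov policies, with an arbitrary initial state in each episode. They proposed ME-Nash-QL for zero-sum games and stated an extension to general-sum games, leaving its main lemmas unproved. The general-sum case has a difficulty of its own. Equilibrium values are not unique, and a small correction at a late step can change the equilibrium at every earlier step. A learner with a model can simply plan again, while a learner without one has to collect new data. This leads to the following question.

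> *Can Markov equilibria of general-sum games be learned online from polynomially many episodes without storing the model?*

We answer it in the negative, and we determine the number of episodes needed up to the constant in the exponent. Table 1 summarizes the results.

**Table 1.** Episodes needed for average regret $\varepsilon$ under arbitrary initial states, with at most two players and two actions per player, in the parameter range of Corollary 1.

| Setting | Algorithm | Memory | Episodes |
|---|---|---|---|
| Single agent | Q-learning (Jin et al., 2018) | $\widetilde O(SH)$ | $\widetilde O(H^4S/\varepsilon^2)$ |
| Zero-sum | ME-Nash-QL, as stated by Li et al. (2024) | $\widetilde O(SH)$ | $\widetilde O(H^3S/\varepsilon^2)$ |
| General-sum | Multi-player Nash-VI (Liu et al., 2021; Proposition 1) | $\widetilde O(S^2H)$ | $\widetilde O(H^4S^2/\varepsilon^2)$ |
| General-sum | **Any learner (Theorem 1)** | $\le S^{2-\alpha}$ | $\exp(\Omega(\sqrt{H\log S\log(1/\varepsilon)}))$ |
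| General-sum | **Block-Nash-QL (Theorem 2)** | $\widetilde O(SH)$ | $\exp(O(\sqrt{H\log S\log(1/\varepsilon)}))$ |

### 1.1 Contributions

- We prove that online equilibrium learning requires either nearly quadratic memory or a number of episodes exponential in $\sqrt H$. The hard games have two players, two actions each, known rewards and transitions controlled by one player. The initial states are fixed in advance, and the learner has unlimited computation. To our knowledge, this is the first superpolynomial separation between model-free and model-based learning in a tabular problem.
- We design a model-free algorithm, Block-Nash-QL, with a matching exponent. At accuracy $\varepsilon=S^{-6}$, the sample complexity is $S^{\Theta(\sqrt H)}$ for every memory budget from $\widetilde O(SH)$ to $S^{2-\alpha}$.
- It follows that the general-sum guarantee stated by Li et al. (2024, Theorem 3) cannot be achieved by any algorithm that stores tables of that size to polylogarithmic precision.

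### 1.2 Related work

**General-sum Markov games.** Markov games go back to Shapley (1953), and Nash Q-learning to Hu and Wellman (2003). Zinkevich et al. (2005) showed that value iteration can fail to find stationary equilibria of general-sum games. Liu et al. (2021) proved polynomial regret bounds for a model-based method. V-learning (Jin et al., 2021) outputs non-Markov policies. Daskalakis et al. (2023) and Cui et al. (2023) learn Markov coarse correlated equilibria by replaying stored policies from a fixed initial distribution.

**Model-free versus model-based learning.** In single-agent tabular problems, model-free methods match model-based rates in many settings (Jin et al., 2018; Zhang et al., 2020; Zurek and Chen, 2026). Sun et al. (2019) proved an exponential separation under function approximation. Their state space is exponentially large, and their notion of "model-free" restricts how states are observed. We restrict only the number of bits stored.

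**Memory lower bounds.** Raz (2016) showed that learning parities needs quadratic memory or exponentially many samples. Chen et al. (2022) proved memory bounds for continual learning. The work closest in technique concerns convex optimization. From Marsden et al. (2022) we take the idea that a small memory cannot describe a random matrix along many robustly independent directions. From Blanchard (2024) we take the idea of probing several random matrices on nested time scales. In that construction the tolerance shrinks geometrically from level to level, and the bound is polynomial in $1/\varepsilon$. Our main new device, an expanding circle map built into the game, keeps one tolerance across all levels. Simulating arithmetic gates by small games is due to Daskalakis et al. (2009) and Chen et al. (2009). Expansivity of circle maps is classical (Katok and Hasselblatt, 1995).

## 2 Problem Formulation

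An episodic Markov game with $m$ players has a state space $\mathcal S$ of size $S$, a joint action space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ of size $A$, and a horizon $H$. Its transition kernels are $P_h(\cdot\mid s,\boldsymbol a)$, and its rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ are deterministic. A Markov policy is a collection of maps $\pi_h:\mathcal S\to\Delta(\mathcal A)$. It is a product policy if the players randomize independently.

**Value function and best response.** Let $V^\pi_{h,i}(s)$ be the expected reward of player $i$ from step $h$ onward, starting at $s$ and following $\pi$. Let $V^{\dagger,\pi_{-i}}_{h,i}(s)$ be the largest such reward she can obtain when the others follow their marginal $\pi_{-i}$. Define
$$\operatorname{Gap}(\pi,s)=\max_{i}\big(V^{\dagger,\pi_{-i}}_{1,i}-V^\pi_{1,i}\big)(s).$$
This is the coarse correlated equilibrium gap. It equals the Nash gap for product policies, and it never exceeds the correlated equilibrium gap.

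**Learning objective.** We use the protocol of Jin et al. (2018) and Li et al. (2024). Before episode $k$, the learner chooses a Markov policy $\pi^k$. The episode starts from an arbitrary state $s_1^k$, and the learner observes all states, actions and rewards. The regret is
$$\operatorname{Regret}(K)=\sum_{k=1}^K\operatorname{Gap}(\pi^k,s_1^k).$$

**Definition 1 ($M$-bit learner).** Before episode $k$ the learner holds a string $\mu^k\in\{0,1\}^M$, with $\mu^1=0$. It also has a random seed $\omega$, which is not charged to memory. The policy $\pi^k$ is any measurable function of $(k,\mu^k,\omega)$. The string $\mu^{k+1}$ is any measurable function of these and the $k$-th trajectory.

**Definition 2 (Sample complexity).** $K^\star(S,H,\varepsilon,M)$ is the least $K\ge1$ for which some $M$-bit learner has $\mathbb E\operatorname{Regret}(K)\le\varepsilon K$ on every two-player game with $S$ states, horizon $H$ and two actions per player, and on every fixed sequence of initial states.

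**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\operatorname{cl}(t)=\min\{1,t_+\}$. The row vector $P_h(\cdot\mid s,\boldsymbol a)$ is denoted $P_{h,s,\boldsymbol a}$.

## 3 Algorithm and theoretical guarantees

We first describe the model-free algorithm, whose two sources of cost explain the form of the exponent. We then state the lower and upper bounds.

### 3.1 Algorithm description

Algorithm 1 cuts the steps $1,\dots,H$ into $\lceil H/D\rceil$ consecutive *blocks* of at most $D$ steps. Each pair $(h,s)$ is either *open* or *settled*. As in R-max (Brafman and Tennenholtz, 2002), open pairs receive the largest possible value. As in delayed Q-learning (Strehl et al., 2006), estimates are formed from batches of visits, which we call *trials*.

> **Algorithm 1: Block Nash Q-Learning (Block-Nash-QL)**
>
> **Parameters:** $\gamma=1/\lceil24H^2/\varepsilon\rceil$, $\Lambda=A/\gamma$, $\iota=\log(4mAKH/\delta)$, $n_0=\lceil\Lambda^2\iota\rceil$, and $D=\min\{H,\lceil\sqrt{H\log(S+1)/\log\Lambda}\rceil\}$.
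>
> **Initialize** every pair $(h,s)$: mark it open, make $\pi_h(s)$ uniform, set $\overline V_{h,i}(s)=H-h+1$, and zero its counters $\mathsf n$, $\mathsf u$ and $\Sigma_i(\boldsymbol a)$. Put $\overline V_{H+1,i}=0$.
>
> **For** each episode and each step $h$, play $\boldsymbol a_h\sim\pi_h(s_h)$ and observe $s_{h+1}$. Let $\tilde r_i$ be player $i$'s reward rounded down to a multiple of $\gamma$. **If** $(h,s_h)$ is open, update it as follows.
>
> 1. Add $1$ to $\mathsf n$. For each $i$, add $\tilde r_i+\overline V_{h+1,i}(s_{h+1})$ to $\Sigma_i(\boldsymbol a_h)$.
> 2. If step $h+1$ is in the same block and $(h+1,s_{h+1})$ is open, add $1$ to $\mathsf u$.
> 3. If $\mathsf n=n_0$ and $\mathsf u>n_0/\Lambda$, *reject* the trial and zero the counters.
> 4. If $\mathsf n=n_0$ and $\mathsf u\le n_0/\Lambda$, mark the pair settled, and:
>    - Compute a Nash equilibrium of the one-step game $\overline Q_i(\boldsymbol a)=\min\{H-h+1,\ A\Sigma_i(\boldsymbol a)/n_0\}$.
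>    - Store its strategies, rounded to distributions with entries in $\frac{\gamma}{mA}\mathbb Z$, as $\pi_h(s_h)$.
>    - Store its payoffs, rounded down to multiples of $\gamma$, as $\overline V_{h,i}(s_h)$.
>    - If $h$ is the first step of its block, initialize all pairs in all earlier blocks again.

An update at step $h$ affects only steps up to $h$. Hence the policy executed in an episode is the Markov product policy held at its start.

**Waiting and restarting.** Inside a block, a pair settles only after nearly all of its successors have settled. Its estimate then stays valid, but the waiting costs a factor $\Lambda$ per step. Across blocks the algorithm discards its estimates whenever later values change, which costs a factor $S+1$ per block. The choice of $D$ balances $\Lambda^D$ against $(S+1)^{H/D}$.

### 3.2 Main results

Our main theorem shows that no use of a small memory avoids this cost.

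**Theorem 1.** *For every $\alpha\in(0,1/2]$ there are constants $c,C>0$ with the following property. Let $H\ge C$, let $N$ be an integer with $H^C\le N\le S$, and let $N^{-H}\le\varepsilon\le N^{-6}$. Consider any learner with $M\le SN^{1-\alpha}$ bits and any*
$$K\le\exp\Big(c\sqrt{H\log N\log(1/\varepsilon)}\Big).$$
*Then there are a two-player game with $S$ states, horizon $H$ and two actions per player, and a fixed sequence of initial states, on which*
$$\mathbb E\operatorname{Regret}(K)\ge2\varepsilon K.$$
*The rewards may be revealed in advance, and the transitions depend on the action of one player only.*

The choice $N=S$ covers memory $S^{2-\alpha}$. When $S$ is much larger than $H$, the choice $N=\mathrm{poly}(H,\log S)$ covers memory $S\cdot\mathrm{poly}(H,\log S)$ at accuracy $1/\mathrm{poly}(H,\log S)$.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. Algorithm 1 uses $O(mSAH\log(mn_0))$ bits. There is an absolute constant $C_0$ such that, for every game and every sequence of initial states, with probability at least $1-\delta$,*
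$$\operatorname{Regret}(K)\le\frac{\varepsilon K}2+\frac{C_0H^6SA^2\iota}{\varepsilon^2}\exp\Big(2\sqrt{H\log(S+1)\log(25AH^2/\varepsilon)}\Big).$$

The model-based benchmark is due to Liu et al. (2021). They work with a fixed initial state, so Appendix F repeats the short argument for our protocol.

**Proposition 1.** *Optimistic value iteration uses $O((S+m)SAH\log(2K))$ bits and achieves $\mathbb E\operatorname{Regret}(K)=O(\sqrt{H^4S^2AK\log(2SAHK)})$ for every sequence of initial states.*

**Corollary 1.** *Fix $\alpha\in(0,1/2]$ and a sufficiently large $C=C(\alpha)$. Let $C\le H\le S^{1/C}$ and $S^{-H}\le\varepsilon\le S^{-6}$. Then*
$$K^\star(S,H,\varepsilon,M)=\begin{cases}\exp\big(\Theta_\alpha(\sqrt{H\log S\log(1/\varepsilon)})\big)&\text{if }CSH\log(1/\varepsilon)\le M\le S^{2-\alpha},\\[2pt] \widetilde O(H^4S^2/\varepsilon^2)&\text{if }M\ge CS^2H\log(1/\varepsilon).\end{cases}$$

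**Size of the separation.** Take $\varepsilon=S^{-6}$. With subquadratic memory, no fixed polynomial in $S$ bounds the sample complexity for all constant horizons. For $H=\lfloor S^{1/C}\rfloor$ it is $\exp(S^{\Omega(1)})$, while $\mathrm{poly}(S)$ episodes suffice with a model.

**Consequence for Multi-ME-Nash-QL.** Li et al. (2024, Theorem 3 and its proof) state regret $\widetilde O(\sqrt{H^3SAK}+H^6SA)$ in this protocol, using $O(mSAH)$ table entries. By Theorem 1, no algorithm achieves this with $\mathrm{poly}(H,\log(SK))$ bits per entry. Their argument rests on their Lemma 10, stated without proof, which traps each player's value between a nondecreasing and a nonincreasing estimate. In a general-sum game, however, one player's value can jump whenever another switches between two equally good actions. Our results do not concern their zero-sum theorem.

**Scope.** Theorem 1 uses two features of the protocol: the initial state varies, and one Markov policy is chosen before it is revealed. We claim no lower bound for a fixed initial state, or for policies that depend on the history of the episode.

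## 4 Analysis

This section gives the main steps in the proof of Theorem 1. Appendix A contains the construction and the statements of Lemmas 1–3, and Appendices B–D prove them. The upper bounds are proved in Appendices E and F.

**Step 1: from equilibria to circuits.** We turn a circuit of clipped affine gates into a game with one state per gate. The value of a gate is the probability that player 1 plays action $1$ there. If a policy violates a gate, its equilibrium gap from that state is at least $4N\varepsilon$ (Lemma 1). The choice of initial states therefore decides which gates the learner has to satisfy.

**Step 2: hiding random maps on $L$ time scales.** The circuit has $L$ levels. Each applies an unknown random matrix to the outputs of the previous levels. At any time only a few rows of each matrix are tested, and the tested rows of level $j$ are redrawn $R=N^{\Omega(1)}$ times as often as those of level $j-1$. Two devices protect this structure.

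- Each row lies behind a line of $d$ copying gates, so untested rows are almost never observed in $R^L$ episodes. This needs $d\approx L\log N/\log(1/\varepsilon)$. The constraint $Ld\lesssim H$ is the source of the square root.
- The learner is free to set the outputs of untested rows, and it could try to pass new tests by tiny changes to them. Expanding circle maps make every relevant change large before the next level reads it (Lemma 2).

**Step 3: propagating ignorance.** Suppose the learner is wrong on half of the rows of level $j-1$ but right on the tested ones. Then the input to level $j$ depends strongly on the fresh random test, so it is unlikely to lie near any fixed low-dimensional subspace. A small memory cannot predict a random matrix on such an input. The learner is therefore wrong on half of level $j$ too. Most of level 1 is never shown, and the test of level $L$ changes in every episode. Hence some tested gate is violated with probability at least $1/2$ (Lemma 3).

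**Step 4: combining the bounds.** The game consists of $J$ independent copies of the circuit, each with fewer than $N$ gates. The initial state is a uniformly random tested gate of a uniformly random copy. Gaps are nonnegative by Lemma 1. Lemmas 1 and 3 thus give, for every $k\le R^L$,
$$\mathbb E\operatorname{Gap}(\pi^k,s_1^k)\ge\frac12\cdot\frac1N\cdot4N\varepsilon=2\varepsilon.$$
The game and the initial states are drawn independently of the learner. Summing over $k\le K$ and averaging, we obtain a fixed game and a fixed sequence with $\mathbb E\operatorname{Regret}(K)\ge2\varepsilon K$. Finally, the parameters of Appendix A.1 satisfy
$$\log R^L\ge\frac{\alpha}{240B}\sqrt{H\log N\log(1/\varepsilon)},\qquad B=\lceil20/\alpha\rceil.$$
This proves Theorem 1. ∎

## 5 Conclusion

In general-sum Markov games with arbitrary initial states, small memory, polynomial sample complexity and Markov policies cannot be had together. Without room for the model, the sample complexity at inverse-polynomial accuracy is $S^{\Theta(\sqrt H)}$, and a simple algorithm with nearly linear memory attains this order of exponent. Several questions remain. What is the sharp constant in the exponent? How large is the separation if the learner may choose its policy after seeing the initial state? What is the exact tradeoff between memory and regret from a fixed initial state?

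## Appendix A. Additional notation and key lemmas

### A.1 Parameters

Under the hypotheses of Theorem 1, let $\lambda=\log(1/\varepsilon)/\log N\in[6,H]$. Define the integers
$$R=4\lceil N^{\alpha/10}\rceil,\qquad B=\Big\lceil\frac{20}\alpha\Big\rceil,\qquad L=\Big\lfloor\frac{\sqrt{H\lambda}}{12B}\Big\rfloor,\qquad d=\Big\lceil\frac{3L}\lambda\Big\rceil,$$
$$J=\Big\lfloor\frac SN\Big\rfloor,\qquad n=\Big\lfloor\frac N{2RH^2}\Big\rfloor,\qquad q=\Big\lfloor\frac n{4R}\Big\rfloor,\qquad \ell=\Big\lfloor\frac q{2\log_2N}\Big\rfloor,$$
and the reals
$$\eta=N^{-2},\qquad \kappa=32N^3\varepsilon,\qquad \tau=(H+330)\eta,\qquad \zeta=\frac1{8R},\qquad \beta=2^{-q/2}.$$

Take $C\ge20/\alpha$. Then $L\le H\le N^{\alpha/20}$, $n=\Omega(N^{1-0.2\alpha})$, $q=\Omega(N^{1-0.3\alpha})$ and $n\ell/L=\Omega(N^{2-0.55\alpha}/\log N)$. Also $M\le2JN^{2-\alpha}$. For $C$ large enough we therefore have
$$L\ge2,\qquad 2^{12}R(H+330)\le\sqrt N,\qquad \ell\ge32L,\qquad L\beta\le\frac1{32},\qquad M\le\frac{Jn\ell}{16L}.\tag{1}$$
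Since $\varepsilon\le N^{-6}$, it follows that
$$R^{-B}\le\eta,\qquad 80\kappa R^2\le\eta,\qquad 4\kappa R\le N^4\varepsilon\le\varepsilon^{1/3},\qquad R^L\varepsilon^{d/3}\le N^{L/2-L}\le\frac1N.\tag{2}$$
Since $\lambda\le H$, we also have
$$1+L(1+d+3B)\le6BL+3L^2/\lambda\le H.\tag{3}$$

### A.2 Circuits and their games

A *circuit* is a directed acyclic graph of gates. Each gate $v$ carries an affine form in its inputs,
$$f_v(x)=w_{v0}+\sum_uw_{vu}x(u),\qquad |w_{v0}|+\sum_u|w_{vu}|\le2R.$$
An *assignment* $x$ gives each gate a value in $[0,1]$. It *satisfies* $v$ if $|x(v)-\operatorname{cl}(f_v(x))|\le\eta$. The depth of $v$ is the number of gates on a longest path ending at $v$.

A circuit of depth at most $H$ defines a game. Its states are the gates and an absorbing state $\perp$ with zero rewards. Gate $v$ acts at step $h(v)=H+1-\operatorname{depth}(v)$, so its inputs act at later steps. At every other step, state $v$ stays where it is and pays nothing. At step $h(v)$, players 1 and 2 choose $a,b\in\{0,1\}$ and receive
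$$r_1=\kappa\Big(a\big(b-\tfrac12\big)+\tfrac12\Big),\qquad r_2=\frac a2+\kappa\big(b(w_{v0}-a)+3R\big).$$
The game then moves to input $u$ with probability $2\kappa(w_{vu})_+$ if $b=1$, and with probability $2\kappa(-w_{vu})_+$ if $b=0$. Otherwise it moves to $\perp$.

Both rewards lie in $[0,1]$, and the total probability of moving to an input is at most $4\kappa R$. A Markov policy $\pi$ defines the assignment $x^\pi(v)=\pi_{h(v)}(a=1\mid v)$.

### A.3 The hard instance

**Magnifiers.** Let $\Gamma:\mathbb R/4\mathbb Z\to[0,1]^2$ trace the boundary of the unit square at unit speed, with $\Gamma(0),\dots,\Gamma(3)$ equal to $(0,0),(1,0),(1,1),(0,1)$. For $z\in[0,1]^2$ put
$$\begin{aligned}F(z)={}&\operatorname{cl}\big(\Gamma(Rz_1)-z_2\big)+\operatorname{cl}\big(\Gamma(Rz_2)-1+z_1\big)\\&+\operatorname{cl}\big(\Gamma(-Rz_1)-1+z_2\big)+\operatorname{cl}\big(\Gamma(-Rz_2)-z_1\big).\end{aligned}\tag{4}$$
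Here scalars are added to both coordinates, and $\operatorname{cl}$ acts coordinatewise. Since $\Gamma$ is affine between consecutive integers,
$$\Gamma(\pm Rz_p)=\sum_{t=0}^{R-1}\big(\Gamma(\pm(t+1))-\Gamma(\pm t)\big)\operatorname{cl}(Rz_p-t),\qquad p=1,2.\tag{5}$$

A *stage* with input pair $z$ has $2R+10$ gates in three layers.

1. The first layer has the $2R$ forms $Rz_p-t$.
2. The second has eight gates, one for each coordinate of each term of (4). Their forms are obtained from (5) by substituting the first-layer gates.
3. The third is the *output pair*. Its $p$-th gate has the form $(1+4\sigma)W_p-2\sigma$, where $\sigma=10R\eta$ and $W_p$ is the sum of the four second-layer gates for coordinate $p$.

The *magnifier* of a gate $y$ is a sequence of stages. The first has input pair $(x(y),0)$, and each later one reads the preceding output pair.

**One copy.** Start with a gate $o$ with $f_o=1$, and let $Z_0=\{o\}$. For $j=1,\dots,L$, add level $j$ as follows.

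1. For each $i\in[n]$, draw $\theta_{j,i}$ uniformly from $[-1,1]^{Z_{j-1}}$. Add a *hidden gate* with form $\frac12+\frac1{2N}\langle\theta_{j,i},x|_{Z_{j-1}}\rangle$.
2. Follow it by $d$ gates, the form of each being the value of its predecessor. These $d+1$ gates are *line* $(j,i)$. The last of them is the *register* $y_{j,i}$.
3. Append $B$ stages to the magnifier of every register of levels $1,\dots,j$.
4. Let $Z_j$ consist of $Z_{j-1}$, the new registers and the new output pairs.

Gates that belong to no line are called *permanent*. By (3), the depth is at most $H$, and the number of gates is at most
$$1+nL(d+1)+nL^2B(2R+10)<2nRH^2\le N.$$
All forms obey the weight bound $2R$, and the hidden forms take values in $[0,1]$.

The hard game is the game of $J$ independent disjoint copies, padded to $S$ states with unused absorbing states. The vectors $\theta_{j,i}$ affect only the transitions out of hidden gates. In particular, the rewards are not random.

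**Initial states.** For each level $j$, cut the episodes $1,\dots,R^L$ into *periods* of length $R^{L-j}$. For each copy and each period, draw an independent uniform *test* $T_j\in[n]^q$. During that period, line $(j,i)$ of that copy is *active* if $i$ occurs in $T_j$. The active gates are the permanent gates and the gates of active lines. The state $s_1^k$ is a uniform active gate of a uniform copy.

**Residuals.** For an assignment $x$ of one copy, define
$$e_{j,i}(x)=x(y_{j,i})-\frac12-\frac1{2N}\langle\theta_{j,i},x|_{Z_{j-1}}\rangle.$$
We say that $x$ *knows level $j$* if $|e_{j,i}(x)|\le\tau$ for more than $n/2$ indices $i$. A copy *passes* in episode $k$ if $x^{\pi^k}$ satisfies all its active gates. In that case every active line has $|e_{j,i}|\le(d+1)\eta\le H\eta$.

### A.4 Key lemmas

**Lemma 1.** *For every Markov policy $\pi$, possibly correlated, and every gate $v$, we have $\operatorname{Gap}(\pi,v)\ge0$. If $x^\pi$ does not satisfy $v$, then $\operatorname{Gap}(\pi,v)\ge\kappa\eta/8=4N\varepsilon$.*

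**Lemma 2.** *Let $j\in[L]$, and let $x,x'$ satisfy all permanent gates of a copy. If $|x(u)-x'(u)|\le1/(2R)$ for all $u\in Z_j$, then $|e_{j,i}(x)-e_{j,i}(x')|\le330\eta$ for all $i\in[n]$.*

**Lemma 3.** *For every learner with $M\le SN^{1-\alpha}$ bits and every $k\le R^L$,*
$$\frac1J\sum_{\nu=1}^J\Pr(\text{copy }\nu\text{ passes in episode }k)\le\frac12.$$

## Appendix B. Proof of Lemma 1

Let $G=\sum_{i=1}^2(V^{\dagger,\pi_{-i}}_{1,i}-V^\pi_{1,i})(v)$, so that $\operatorname{Gap}(\pi,v)\ge G/2$. Best-response values depend only on the marginals of $\pi$. So does the sum of the two players' values, because $r_1+r_2$ has no $ab$ term and the transitions depend only on $b$. In bounding $G$ we may therefore assume that $\pi$ is a product policy.

Write $x=x^\pi$ and $U(u)=V^\pi_{h(u),2}(u)$. When a gate acts, $0\le r_2-a/2\le6\kappa R$, and the game continues with probability at most $4\kappa R$. Induction on depth gives
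$$0\le U(u)-x(u)/2\le10\kappa R\le1/2.$$
Hence $\tilde f=w_{v0}+2\sum_uw_{vu}U(u)$ satisfies $|\tilde f-f_v(x)|\le40\kappa R^2\le\eta/2$, by (2).

Consider the action values of $\pi$ at $(h(v),v)$. Player 1's is $\kappa a(b-\frac12)$ plus a function of $b$. Player 2's is $\kappa b(\tilde f-a)$ plus a function of $a$. Let $\bar a=x(v)$ and $\bar b$ be the mean actions. Deviations at this single step show that
$$\frac G\kappa\ge\Big[(\bar b-\tfrac12)_+-\bar a(\bar b-\tfrac12)\Big]+\Big[(\tilde f-\bar a)_+-\bar b(\tilde f-\bar a)\Big],$$
and both brackets are nonnegative. Put $g=|\bar a-\operatorname{cl}(\tilde f)|$.

- If $\bar a<\operatorname{cl}(\tilde f)$, then $1-\bar a\ge g$ and $\tilde f-\bar a\ge g$. The right side is at least $g\big((\bar b-\frac12)_++1-\bar b\big)\ge g/2$.
- If $\bar a>\operatorname{cl}(\tilde f)$, then $\bar a\ge g$ and $\bar a-\tilde f\ge g$. The right side is at least $g\big((\frac12-\bar b)_++\bar b\big)\ge g/2$.

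Thus $\operatorname{Gap}(\pi,v)\ge\kappa g/4\ge0$. If $x$ does not satisfy $v$, then $g\ge\eta/2$. ∎

## Appendix C. Proof of Lemma 2

Write $|\phi-\psi|$ for the distance on $\mathbb R/4\mathbb Z$. Considering points on equal, adjacent and opposite sides of the square gives
$$\|\Gamma(\phi)-\Gamma(\psi)\|_\infty\le|\phi-\psi|\le2\|\Gamma(\phi)-\Gamma(\psi)\|_\infty.\tag{6}$$

**Step 1: $F(\Gamma(\phi))=\Gamma(R\phi)$.** Let $z=\Gamma(\phi)$. On the bottom, right, top and left sides, $\phi$ equals $z_1$, $1+z_2$, $3-z_1$ and $4-z_2$ respectively. Since $4$ divides $R$, the first, second, third or fourth term of (4), respectively, equals $\Gamma(R\phi)$. Each of the other three terms vanishes, because either its $\Gamma$ is evaluated at a multiple of $4$ or its scalar part equals $-1$.

**Step 2: one inexact stage.** Suppose that all gates of a stage are satisfied and that its input pair is within $\eta$ of $\Gamma(\phi)$ in the sup norm. Compare a second-layer gate with its exact value at input $\Gamma(\phi)$. The first-layer errors contribute at most $R\eta$ through (5). The input error contributes at most $(R+1)\eta$, and the gate's own error at most $\eta$. Summing four gates and using Step 1,
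$$\|W-\Gamma(R\phi)\|_\infty\le8(R+1)\eta\le\sigma.$$

Let $\rho(t)=\operatorname{cl}((1+4\sigma)t-2\sigma)$, and note that $\sigma\le1/4$. If $t_0\in[0,1]$ and $|t-t_0|\le\sigma$, then $|\rho(t)-t_0|\le4\sigma$. If moreover $t_0\in\{0,1\}$, then $\rho(t)=t_0$.

One coordinate of $\Gamma(R\phi)$ is $0$ or $1$. So $(\rho(W_1),\rho(W_2))$ lies exactly on the boundary of the square, say at $\Gamma(\phi^+)$. By (6), $|\phi^+-R\phi|\le8\sigma=80R\eta$. The output pair is within $\eta$ of $\Gamma(\phi^+)$.

**Step 3: expansion.** Fix a register $y$ of level at most $j$. Call $(x(y),0)=\Gamma(x(y))$ pair $0$, and call the output of the $t$-th stage pair $t$. By Step 2 and induction, there are phases $\phi_t$ such that pair $t$ under $x$ is within $\eta$ of $\Gamma(\phi_t)$, and $|\phi_{t+1}-R\phi_t|\le80R\eta$. Define $\phi'_t$ likewise for $x'$, and put $\Delta_t=|\phi_t-\phi'_t|$.

For every pair whose gates lie in $Z_j$, the hypothesis and (6) give $\Delta_t\le1/R+4\eta\le2/R$. Multiplication by $R$ then multiplies the distance by exactly $R$, so
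$$\Delta_t\le\Delta_{t+1}/R+160\eta.$$

Apart from $o$, every gate of $Z_{j-1}$ and every register of level $j$ lies in a pair that is followed by at least $B$ further pairs in $Z_j$. For such a pair, $\Delta_t\le2R^{-B}+\frac43\cdot160\eta$. By (2) and (6), the values of its gates under $x$ and $x'$ differ by at most $\Delta_t+2\eta\le220\eta$. The values at $o$ differ by at most $\eta$.

Since $|Z_{j-1}|\le N$, the residuals differ by at most $220\eta+110\eta=330\eta$. ∎

## Appendix D. Proof of Lemma 3

Call vectors $z_1,\dots,z_p$ *separated* if each is at Euclidean distance at least $\zeta$ from the span of its predecessors. We first prove an auxiliary lemma.

**Lemma 4.** *Fix separated vectors $z_1,\dots,z_p\in\mathbb R^Z$ with $|Z|\le N$, a set $I\subseteq[n]$, and reals $Y_{t,i}$. Let $\theta_i$, $i\in I$, be independent and uniform on $[-1,1]^Z$. Consider the event that, for every $t\in[p]$, at least $n/4$ indices $i\in I$ satisfy*
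$$\Big|Y_{t,i}-\frac12-\frac{\langle\theta_i,z_t\rangle}{2N}\Big|\le\tau.\tag{7}$$
*This event has probability at most $2^{-np}$.*

*Proof.* Fix $i$ and a set of $g$ indices $t$. The corresponding vectors have Gram determinant at least $\zeta^{2g}$. By the Cauchy–Binet formula, their matrix has a $g\times g$ minor of absolute value at least $(\zeta/\sqrt N)^g$.

Condition on the coordinates of $\theta_i$ outside this minor. The remaining coordinates have density at most $2^{-g}$, and (7) confines each inner product to an interval of length $4N\tau$. So (7) holds for all $g$ indices with probability at most
$$\big(2N^{3/2}\tau/\zeta\big)^g=\big(16R(H+330)/\sqrt N\big)^g\le2^{-8g},$$
by (1). There are at most $2^{np}$ sets of pairs $(t,i)$. By independence over $i$, (7) holds throughout a given set of at least $np/4$ pairs with probability at most $2^{-2np}$. A union bound finishes the proof. ∎

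**Step 1: censoring inactive lines.** Generate the interaction from the following independent variables: the vectors $\theta$, the tests, the seed $\omega$, and uniform variables used to sample initial states, actions and transitions. Define a *censored* process from the same variables, in which the hidden gate of an inactive line always moves to $\perp$ when it acts.

An episode starts outside every inactive line, and a line can be entered only at its register. Reaching an inactive hidden gate thus takes at least $d$ moves from a gate to an input. By (2), this has probability at most $\varepsilon^{d/3}$ per episode. So the two processes agree on all $R^L$ episodes except with probability $1/N$.

Steps 2–5 concern the censored process. There, given the policy, a trajectory depends on the vectors $\theta$ only through those of the active lines.

Fix $k$. If a copy passes in episode $k$, then at least one of the following holds for its assignment:

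- it knows level $1$;
- it does not know level $L$;
- for some $2\le j\le L$, it knows level $j$ but not level $j-1$.

**Step 2: the first and last levels.** Level 1 has $R$ periods, so at most $Rq\le n/4$ of its lines in a given copy are ever active. Let $I$ index the others, and condition on everything except $(\theta_{1,i})_{i\in I}$. This determines the assignment $x$. Passing requires $x(o)\ge1-\eta\ge\zeta$. Lemma 4 with $p=1$ shows that the copy passes and knows level 1 with probability at most $2^{-n}$.

The periods of level $L$ have length one. Hence the current test $T_L$ is independent of $\pi^k$ and the vectors $\theta$ jointly. If level $L$ is not known, passing requires all $q$ entries of $T_L$ to fall in a given set of at most $n/2$ indices. This has probability at most $2^{-q}$.

**Step 3: the input to level $j$ avoids every small subspace.** Fix $2\le j\le L$. Let $k_0$ be the first episode of the level-$(j-1)$ period containing $k$. Let $\mathbf T=(T^1,\dots,T^J)$ be the level-$(j-1)$ tests of the $J$ copies in this period.

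For copy $\nu$, let $I^\nu$ index the level-$j$ lines that are never active in this period, and let $\Theta^\nu$ be the family of their vectors $\theta$. The period contains $R$ periods of level $j$, so $I^\nu$ omits at most $n/4$ indices.

Condition on all the generating variables except $\mathbf T,\Theta^1,\dots,\Theta^J$. These remain independent and uniform. Two facts now hold.

(a) The memory $\mu^{k_0}$ is a function of $\Theta^1,\dots,\Theta^J$ alone.

(b) If the learner is run from episode $k_0$ with any memory $\mu\in\{0,1\}^M$, then its assignment to copy $\nu$ in episode $k$ is a function $x^\nu(\mu,\mathbf T)$ that does not involve $\Theta^1,\dots,\Theta^J$.

Fix $\mu$ and $\nu$. Write $x_{\mathbf T}=x^\nu(\mu,\mathbf T)$ and $z_{\mathbf T}=x_{\mathbf T}|_{Z_{j-1}}$. Call $\mathbf T$ *admissible* if

- $x_{\mathbf T}$ satisfies the permanent gates,
- $|e_{j-1,i}(x_{\mathbf T})|\le H\eta$ for every entry $i$ of $T^\nu$, and
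- $x_{\mathbf T}$ does not know level $j-1$.

Admissibility does not depend on $\Theta^1,\dots,\Theta^J$. We claim that every linear subspace $E$ of dimension less than $\ell$ satisfies
$$\Pr_{\mathbf T}\big(\mathbf T\text{ is admissible and }\operatorname{dist}(z_{\mathbf T},E)<\zeta\big)\le\beta.\tag{8}$$

The ball of radius $\sqrt N$ in $E$ has a $\zeta$-net of size at most $(1+2\sqrt N/\zeta)^\ell\le N^\ell$. Every $z_{\mathbf T}$ in the event (8) is within $2\zeta$ of a net point. Fix a net point and, if one exists, an admissible $\mathbf T_0$ with $z_{\mathbf T_0}$ within $2\zeta$ of it.

Any other such $\mathbf T$ has $\|z_{\mathbf T}-z_{\mathbf T_0}\|_\infty\le4\zeta=1/(2R)$. By Lemma 2 at level $j-1$, every entry $i$ of $T^\nu$ then satisfies
$$|e_{j-1,i}(x_{\mathbf T_0})|\le H\eta+330\eta=\tau.$$
At most $n/2$ indices have this property, since $x_{\mathbf T_0}$ does not know level $j-1$. Each net point therefore accounts for probability at most $2^{-q}$. As $N^\ell2^{-q}\le\beta$, this proves (8).

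**Step 4: a fixed memory rarely predicts level $j$.** Call copy $\nu$ *predictable from $\mu$* if
$$\Pr_{\mathbf T}\big(\mathbf T\text{ is admissible and }x_{\mathbf T}\text{ knows level }j\big)\ge2\beta.$$
For fixed $\mu$, this is an event about $\Theta^\nu$ alone.

Draw independent samples $\mathbf T_1,\dots,\mathbf T_\ell$ of $\mathbf T$. Let $\mathcal E$ be the event that all are admissible, all $x_{\mathbf T_t}$ know level $j$, and $z_{\mathbf T_1},\dots,z_{\mathbf T_\ell}$ are separated. We bound its probability in two ways.

- Fix $\Theta^\nu$ for which the copy is predictable. Applying (8) successively to the span of the earlier vectors gives $\Pr(\mathcal E\mid\Theta^\nu)\ge\beta^\ell$.
- Fix instead $\mathbf T_1,\dots,\mathbf T_\ell$. By (b), this fixes the assignments. Knowing level $j$ requires at least $n/4$ residuals of size at most $\tau$ inside $I^\nu$. Lemma 4 thus gives $\Pr(\mathcal E)\le2^{-n\ell}$.

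Since $q\le n/2$, the two bounds yield
$$\Pr(\text{copy }\nu\text{ is predictable from }\mu)\le\beta^{-\ell}2^{-n\ell}\le2^{-3n\ell/4}.$$

**Step 5: a union bound over memories.** For fixed $\mu$, these events are independent across copies. Take a union bound over $\mu$ and over sets of copies. By (1), the probability that at least $J/(8L)$ copies are predictable from some common $\mu$ is at most
$$2^M\,2^J\,2^{-3n\ell J/(32L)}\le2^{J(1-n\ell/(32L))}\le2^{1-n}\le\beta.$$

Outside this event, fewer than $J/(8L)$ copies are predictable from the actual memory $\mu^{k_0}$. By (a), $\mathbf T$ is independent of $(\mu^{k_0},\Theta^1,\dots,\Theta^J)$. If a copy passes without knowing level $j-1$, then $\mathbf T$ is admissible for it. Therefore
$$\frac1J\sum_{\nu=1}^J\Pr(\text{copy }\nu\text{ passes and knows level }j\text{ but not }j-1)\le\frac1{8L}+3\beta.$$

**Step 6: summing up.** By Steps 1, 2 and 5, the average probability of passing in the original process is at most
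$$\frac1N+2^{-n}+2^{-q}+(L-1)\Big(\frac1{8L}+3\beta\Big)\le\frac1N+\frac18+3L\beta\le\frac12.\qquad∎$$

## Appendix E. Proof of Theorem 2

Each pair $(h,s)$ stores $O(mA)$ numbers, each with $O(\log(mn_0))$ bits. This gives the memory bound.

**Step 1: settled estimates stay accurate.** Consider a trial at $(h,s)$. At its $t$-th visit, let $\boldsymbol a_t$ be the action, $s'_t$ the next state, and $W_{t,i}$ the current vector $\overline V_{h+1,i}$. If step $h+1$ is in the same block, let $O_t$ be the set of states then open at that step. Otherwise let $O_t=\emptyset$.

The actions in a trial are uniform. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ every completed trial satisfies, for all $i$ and $\boldsymbol a$,
$$\Big|\frac{A\Sigma_i(\boldsymbol a)}{n_0}-\frac1{n_0}\sum_t\big(\tilde r_i(\boldsymbol a)+P_{h,s,\boldsymbol a}W_{t,i}\big)\Big|\le\gamma H,$$
$$\Big|\frac A{n_0}\sum_t\mathbf 1\{\boldsymbol a_t=\boldsymbol a,\ s'_t\in O_t\}-\frac1{n_0}\sum_tP_{h,s,\boldsymbol a}(O_t)\Big|\le\gamma.$$
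Indeed, at most $KH$ trials begin, and each inequality fails with probability at most $2e^{-2\iota}$. For an unfinished trial, the martingales are padded with zero increments. Work on this event. In a trial that settles its pair, the second inequality gives $n_0^{-1}\sum_tP_{h,s,\boldsymbol a}(O_t)\le2\gamma$.

From the $t$-th visit until $(h,s)$ is next initialized, the vector $\overline V_{h+1,i}$ agrees with $W_{t,i}$ outside $O_t$. There are two cases.

- If step $h+1$ is in the same block, a settled value there changes only when the whole block is initialized.
- If $h$ ends its block, any change at step $h+1$ initializes $(h,s)$.

Rounding the reward costs at most $\gamma$, and truncation at $H-h+1$ only reduces the error. So at all times every settled pair satisfies
$$\big|\overline Q_i(\boldsymbol a)-r_{h,i}(s,\boldsymbol a)-P_{h,s,\boldsymbol a}\overline V_{h+1,i}\big|\le4\gamma H.\tag{9}$$

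**Step 2: bounding the gap.** Rounding the strategies changes the joint distribution, and each distribution of the opponents' actions, by at most $\gamma$ in total variation. Rounding the payoffs changes them by at most $\gamma$. Put $Q_i(\boldsymbol a)=r_{h,i}(s,\boldsymbol a)+P_{h,s,\boldsymbol a}\overline V_{h+1,i}$. By (9), every settled pair satisfies
$$\max_{a_i}\mathbb E_{\boldsymbol a_{-i}\sim\pi_h(s)}Q_i(a_i,\boldsymbol a_{-i})-6\gamma H\le\overline V_{h,i}(s)\le\mathbb E_{\boldsymbol a\sim\pi_h(s)}Q_i(\boldsymbol a)+6\gamma H.$$

Open pairs carry the largest possible value. Backward induction on the left inequality therefore gives $V^{\dagger,\pi_{-i}}_{1,i}\le\overline V_{1,i}+6\gamma H^2$.

Let $p_k$ be the conditional probability, given the past, that episode $k$ visits an open pair. Unrolling the right inequality up to the first open pair gives $(\overline V_{1,i}-V^{\pi^k}_{1,i})(s_1^k)\le6\gamma H^2+Hp_k$. Hence
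$$\operatorname{Gap}(\pi^k,s_1^k)\le\varepsilon/2+Hp_k.\tag{10}$$

**Step 3: counting visits to open pairs.** A *run* of a block lasts from one of its initializations to the next, or to the end. The last block has one run. During one run of a block, at most $S$ pairs at its first step settle, so the preceding block has at most $S+1$ runs in that time. Every block thus has at most $E=(S+1)^{\lceil H/D\rceil-1}$ runs.

Let $U_h$ be the total number of visits to open pairs at step $h$. In each run, a pair has at most one trial that is not rejected. A rejected trial has $n_0$ visits, and more than $n_0/\Lambda$ of them are followed by a visit to an open pair at step $h+1$. Therefore
$$U_h\le n_0SE+\Lambda U_{h+1},$$
where the last term is absent if $h$ ends its block. By the choice of $D$,
$$U_h\le2n_0SE\Lambda^{D-1}\le2n_0S\exp\big(2\sqrt{H\log(S+1)\log\Lambda}\big).\tag{11}$$

**Step 4: combining the bounds.** Let $X_k$ indicate that episode $k$ visits an open pair. The process $\exp\big(\sum_{k'\le k}(p_{k'}/2-X_{k'})\big)$ is a supermartingale. So with probability at least $1-\delta/2$,
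$$\sum_kp_k\le2\sum_hU_h+2\log(2/\delta).$$
Combine this with (10) and (11), and use $\Lambda\le25AH^2/\varepsilon$ and $n_0\le2\Lambda^2\iota$. ∎

## Appendix F. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** This is the argument of Liu et al. (2021). Store the transition counts, and the observed rewards $\hat r$ rounded down to multiples of $1/K$. Let $\iota'=\log(2SAHK)$. For a triple $(h,s,\boldsymbol a)$ visited $t$ times, let $\widehat P$ be its empirical kernel and set
$$\overline Q_{h,i}(s,\boldsymbol a)=\min\big\{H-h+1,\ \hat r_i+\widehat P\,\overline V_{h+1,i}+b_t\big\},\qquad b_t=2H\sqrt{S\iota'/t},\quad b_0=\infty.$$
Before each episode, working backward in $h$, let $\pi_h(s)$ be a Nash equilibrium of this one-step game and let $\overline V_{h,i}(s)$ be its payoffs.

Apply Hoeffding's inequality with a union bound over triples, counts and subsets of $\mathcal S$. With probability at least $1-1/(HK)$, every empirical kernel is within $\sqrt{S\iota'/t}$ of the true one in total variation. On this event,
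$$0\le\overline Q_{h,i}(s,\boldsymbol a)-r_{h,i}(s,\boldsymbol a)-P_{h,s,\boldsymbol a}\overline V_{h+1,i}\le\min\{H,2b_t\}\le6H\sqrt{S\iota'/(t+1)}.$$
Backward induction gives $\overline V_{h,i}\ge V^{\dagger,\pi_{-i}}_{h,i}$ at every state. It also bounds $(\overline V_{1,i}-V^\pi_{1,i})(s_1^k)$, for every $i$, by the expected sum of the right side along the episode.

For each $h$, the sum of $(t+1)^{-1/2}$ over the $K$ visits is at most $2\sqrt{SAK}$. Hence $\mathbb E\operatorname{Regret}(K)\le12H^2S\sqrt{AK\iota'}+1$. ∎

**Proof of Corollary 1.** Let $X=\sqrt{H\log S\log(1/\varepsilon)}$. Theorem 1 with $N=S$ gives $K^\star>e^{cX}$ whenever $M\le S^{2-\alpha}$.

In the stated range, $\log(SH)\le\log(1/\varepsilon)\le X$. Apply Theorem 2 with $m=2$, $A=4$, $\delta=\varepsilon/(4H)$ and $K=\lceil e^{C_1X}\rceil$, for a large absolute constant $C_1$. The second term of its bound is then at most $\varepsilon K/4$. The failure event contributes at most $\varepsilon K/4$ to the expectation, so $\mathbb E\operatorname{Regret}(K)\le\varepsilon K$. Since $\log n_0=O(\log(1/\varepsilon))$, the algorithm uses $O(SH\log(1/\varepsilon))$ bits.

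The second case follows from Proposition 1 with $K=\Theta(H^4S^2\varepsilon^{-2}\log(1/\varepsilon))$. ∎
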